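# The Sample Complexity of Pareto Efficient Fairness with Many Overlapping Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fair model should be Pareto efficient: no other model should improve its loss, or one of its fairness objectives, at no cost. We study how many examples are needed for this to hold on the population, up to an error $\epsilon$. We consider a bounded loss, a class of pseudo-dimension $d$, and $c$ possibly overlapping groups of probability at least $\gamma$, where $\gamma\le1/2$. Our bounds are worst-case over classes and distributions, for small $\epsilon$ and $d\ge2\log_2c$. Of order $n_0=d/(\gamma\epsilon^2)$ examples estimate every objective of every model, yet finding one efficient model can cost exponentially more. When the objectives are the risks of $c\ge8$ groups, the sample complexity is
$$n_0\min\{c,\,e^{\kappa(\gamma)/\epsilon}\}^2,\qquad \kappa(\gamma)=\frac1\gamma\int_0^\gamma\log\cot\frac{\pi u}{2}\,du,$$
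up to a factor $O_\gamma(1/\epsilon)$. The constant in the exponent is exact and comes from the Hilbert transform. When the objectives are the overall loss and the risk gaps along the edges of a graph, the overhead over $n_0$ is governed by the independence number $\alpha$ of the graph. It is $O(\alpha^4/\epsilon^6)$, and it is $\Omega(\alpha^2)$ for $8\le\alpha\le e^{\kappa(\gamma)/(2\epsilon)}$. Comparing all pairs of groups needs only $O(n_0)$ examples, whereas comparing each of exponentially many groups with the population can need exponentially many in $1/\epsilon$. Tracing the whole frontier to resolution $\delta$ multiplies our upper bounds by $\delta^{-2}$.

## 1 Introduction

Learned models make decisions about people, and they are now judged on how they treat many demographic groups as well as on accuracy. These goals conflict, so some compromise is unavoidable. What should be avoided is a needless compromise, in which accuracy or fairness is given up for nothing. Kamani, Forsati, Wang and Mahdavi [10] formalized this requirement as *Pareto efficient fairness* (PEF). They collect the overall loss and the loss gap between every pair of groups in one vector, and seek models that no other model dominates. They pose two tasks: to *extract* one such model, and to *trace* the frontier of all of them.

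Their analysis concerns the training sample, while the purpose of the requirement lies in deployment. This leads to two questions. *How much data does it take to find a model that is Pareto efficient on the population?* And *does the answer depend on which groups the fairness notion compares?*

The standard guarantees do not answer these questions. Constrained learning [6, 1] returns a model that nearly meets a fairness budget and nearly matches the best model within that budget. A model that is exactly as fair as the output may still be far more accurate. Weak efficiency and Pareto stationarity say even less here. A model with a single zero gap is weakly efficient, and it is stationary for the squared penalty of [10]. The zero linear predictor qualifies under the logistic loss.

The closest work is that of Súkeník and Lampert [18]. They show that every efficient model is nearly matched by some empirically efficient model, but that other empirically efficient models can be far from the true frontier. So uniform convergence does not tell a learner which model to choose. We show that, with many overlapping groups, making this choice can be exponentially harder than uniform convergence. We also show that the pairwise formulation of [10] escapes the difficulty.

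**Contributions.** All results are for bounded losses and groups of probability at least $\gamma$. The parameter ranges are given in Section 2.3.

- For group risks, we determine the worst-case sample complexity of extraction up to a factor $O_\gamma(1/\epsilon)$ (Theorem 1). The overhead over uniform convergence grows with the number of groups and then saturates at $e^{(2\kappa(\gamma)+o(1))/\epsilon}$.
- For fairness gaps, we treat every comparison graph. Until it becomes exponential in $1/\epsilon$, the overhead is determined by the independence number, up to polynomials in that number and in $1/\epsilon$ (Theorem 2). For the graphs of [10] the overhead is a constant, although there are of order $c^2$ objectives.
- We give one descent rule that attains all these upper bounds and traces the frontier from a single sample. For all pairwise gaps, its sample complexity for tracing is optimal up to a constant (Theorem 3).

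The results are statistical. The descent rule uses a search oracle for the class, and we make no claim about running time. The lower bounds use finite classes built for the purpose.

**Organization.** Section 2 sets up the problem and states the results. Section 3 gives the algorithm, and Section 4 analyzes it. Section 5 gives the lower bounds, and Section 6 discusses further related work. The longer proofs are in the appendix.

## 2 Pareto Efficient Fairness from Samples

A learner receives $n$ i.i.d. examples $z=(x,a,y)$ from an unknown distribution $\mathbb P$ on $\mathcal Z$. It knows a class $\mathcal W$ and a loss $\ell(w;z)\in[0,1]$. The functions $\ell(w;\cdot)$ have pseudo-dimension at most $d$ and satisfy the usual measurability conditions. The learner also knows $c\ge2$ groups $S_1,\dots,S_c\subseteq\mathcal Z$, which may overlap. We assume $\mathbb P(S_k)\ge\gamma$, where $0<\gamma\le1/2$. With $S_0=\mathcal Z$, the risks are
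$$\mathcal L_k(w)=\mathbb E[\ell(w;z)\mid z\in S_k],\qquad 0\le k\le c.$$
Hats denote empirical versions. Vector inequalities are coordinatewise, $\log$ is the natural logarithm, and $\lesssim$, $\gtrsim$, $\asymp$ hide absolute constants. Throughout, $\epsilon,\delta\in(0,1]$.

### 2.1 Reduction of known notions to comparison graphs

We study two kinds of objective vector $\mathbf h$. The first is the vector of group risks used in [14], with the overall loss appended:
$$\mathbf h_{\rm risk}=(\mathcal L_0,\mathcal L_1,\dots,\mathcal L_c).$$
The second is specified by a *comparison graph* $\Gamma$ on $\{1,\dots,c\}$ with no isolated vertices:
$$\mathbf h_\Gamma=\big(\mathcal L_0,\ (|\mathcal L_i-\mathcal L_k|)_{ik\in\Gamma}\big).$$
Let $\alpha$ be the independence number of $\Gamma$, and let $J$ be the least number of cliques that cover its edges.

For Pareto efficient equality of opportunity and disparate mistreatment [10], $\Gamma$ is complete and $\alpha=J=1$. For Pareto efficient equalized odds, $\Gamma$ consists of two disjoint cliques and $\alpha=J=2$. Comparing each group with the population, in the style of [1, 11], gives a star whose center is the group $\mathcal Z$. Then $\alpha=J=c-1$.

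### 2.2 Extraction and tracing

**Definition 1 ($\epsilon$-efficiency).** A model $w\in\mathcal W$ is *$\epsilon$-efficient* if every $w'\in\mathcal W$ with $\mathbf h(w')\le\mathbf h(w)$ satisfies $\mathbf h(w')\ge\mathbf h(w)-\epsilon\mathbf 1$.

For $\epsilon=0$ this is PEF as defined in [10]. Relaxations of this kind are classical [21]. If $\mathbf h(\mathcal W)$ is compact, an $\epsilon$-efficient model is within $\epsilon$ of a point of the Pareto frontier in every objective. It remains $\epsilon$-efficient if each gap $u$ is replaced by the penalty $u^2/2$.

**Definition 2.** A learner solves *extraction* if it outputs an $\epsilon$-efficient model. It solves *tracing* at resolution $\delta$ if it outputs, simultaneously for all $w_0\in\mathcal W$, an $\epsilon$-efficient model $w$ with $\mathbf h(w)\le\mathbf h(w_0)+\delta\mathbf 1$.

Thus tracing covers every attainable trade-off and reports only nearly efficient models. Let $n_{\rm ext}$ be the least $n$ such that, for every class, loss and family of groups as above, some learner solves extraction with probability at least $2/3$ under every admissible $\mathbb P$. Define $n_{\rm tr}$ in the same way for tracing.

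### 2.3 Main results

Put
$$n_0=\frac{d}{\gamma\epsilon^2},\qquad \kappa=\kappa(\gamma)=\frac1\gamma\int_0^\gamma\log\cot\frac{\pi u}2\,du .$$
Since $\pi u/2\le\tan(\pi u/2)\le2u$ on $[0,1/2]$,
$$1\le\log\frac e{2\gamma}\le\kappa\le\log\frac{2e}{\pi\gamma}.\tag{1}$$

**Theorem 1 (Group risks).** *Let $\mathbf h=\mathbf h_{\rm risk}$, $\epsilon\le1/16$, $c\ge8$ and $d\ge2\log_2c$. Then*
$$\epsilon e^{-16\kappa}\,n_0\min\{c,e^{\kappa/\epsilon}\}^2\ \lesssim\ n_{\rm ext}\ \lesssim\ n_0\min\{c,e^{\kappa/\epsilon}\}^2 .$$
*If moreover $c\le e^{\kappa/(2\epsilon)}$, then $n_{\rm ext}\asymp n_0c^2$.*

**Theorem 2 (Fairness gaps).** *Let $\mathbf h=\mathbf h_\Gamma$, $\epsilon\le1/16$ and $d\ge2\log_2c$. For every comparison graph,*
$$n_{\rm ext}\ \lesssim\ n_0\min\Big\{J,\ \frac{\alpha^2}{\epsilon^3},\ \frac{e^{4\kappa(\gamma^2)/\epsilon^2}}{\epsilon}\Big\}^2 .$$
*For every comparison graph with $\alpha\ge8$,*
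$$n_{\rm ext}\gtrsim n_0\min\{\alpha,e^{\kappa/(2\epsilon)}\}^2\qquad\text{and}\qquad n_{\rm ext}\gtrsim\epsilon e^{-16\kappa}\,n_0\min\{\alpha,e^{\kappa/\epsilon}\}^2 .$$

**Theorem 3 (Tracing).** *Under the assumptions of Theorems 1 and 2, their upper bounds hold for $n_{\rm tr}$ after multiplication by $\delta^{-2}$. If $\Gamma$ is complete, $\epsilon\le1/36$, $\delta\le1/8$ and $d\ge2\log_2\max\{c,1/\epsilon\}$, then $n_{\rm tr}\asymp n_0/\delta^2$.*

*Proof.* The three theorems follow from Propositions 1–3. The deduction is at the end of Section 5. ∎

**Remark 1.** Fix $\gamma$, and take $c=\lceil e^{\kappa/\epsilon}\rceil+1$ and $d=\lceil2\log_2c\rceil$. Then $O_\gamma(\epsilon^{-3})$ examples estimate every objective of every model to accuracy $\epsilon$. For group risks, finding one $\epsilon$-efficient model takes $e^{(2\kappa+o(1))/\epsilon}$ examples. For the star it takes at least as many. Adding all the missing edges to the star, which adds objectives, brings the cost back to $O_\gamma(\epsilon^{-3})$.

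## 3 Tracing the Pareto Frontier

The Pareto descent method of [10] is designed never to raise an empirical objective. But a true improvement can look slightly harmful on the sample. We therefore accept any move that lowers one objective substantially and raises the others by no more than the sampling error. Let $\mathbf e_i$ denote the $i$th coordinate vector.

> **Algorithm 1: Pareto descent with slack**
>
> **Input:** $w_0$, $\epsilon$, $\eta$. Set $w\leftarrow w_0$.
>
> **While** some $w'\in\mathcal W$ and some $i$ satisfy $\hat{\mathbf h}(w')\le\hat{\mathbf h}(w)+\frac\eta2\mathbf 1-\epsilon\mathbf e_i$, set $w\leftarrow w'$.
>
> **Return** $w$.

The slack allows the algorithm to cycle. The sample size is determined by how small $\eta$ must be to prevent this.

**Definition 3.** An *$(\eta,\epsilon)$-path* of length $T$ is a sequence of models $w_0,\dots,w_T$, together with objectives $i_1,\dots,i_T$, such that
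$$\mathbf h(w_t)\le\mathbf h(w_{t-1})+\eta\mathbf 1-\epsilon\mathbf e_{i_t},\qquad1\le t\le T.$$
We say that objective $i_t$ *drops* at step $t$.

**Lemma 1.** *Suppose that $\|\hat{\mathbf h}(w)-\mathbf h(w)\|_\infty\le\eta/4$ for all $w$, and that every $(\eta,\epsilon)$-path has length at most $T$. Then, from every $w_0$, Algorithm 1 stops within $T$ steps at an $\epsilon$-efficient model $w$ with $\mathbf h(w)\le\mathbf h(w_0)+T\eta\mathbf 1$.*

*Proof.* Increments of $\hat{\mathbf h}$ and of $\mathbf h$ differ by at most $\eta/2$. So the iterates form an $(\eta,\epsilon)$-path, which gives both bounds. If the output were not $\epsilon$-efficient, some $w'$ and $i$ would satisfy $\mathbf h(w')\le\mathbf h(w)-\epsilon\mathbf e_i$, and the loop would not have ended. ∎

## 4 Convergence Analysis

The sum of all objectives is the classical potential for efficiency [7]. It bounds the length of a path when $\eta$ is small compared with $\epsilon$ divided by the number of objectives. We give three bounds that do not involve this number.

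### 4.1 Cliques and independent sets

For a finite vector $u$, let $R(u)=\max_iu_i-\min_iu_i$. The range involves only the two extreme groups, yet it detects a free improvement in any pairwise gap.

**Lemma 2 (Range).** *Suppose that $|u'_i-u'_k|\le|u_i-u_k|+\eta$ for all $i,k$, where $\eta\ge0$. Then $R(u')\le R(u)+\eta$. If also $|u'_a-u'_b|\le|u_a-u_b|+\eta-\epsilon$ for some $a,b$, then*
$$2R(u')\le2R(u)+4\eta-\epsilon .$$

*Proof.* See Appendix A.1. ∎

**Remark 2.** Take $\eta=0$ and $\Gamma$ complete. The lemma shows that any model minimizing
$$\mathcal L_0+2\Big(\max_{k\ge1}\mathcal L_k-\min_{k\ge1}\mathcal L_k\Big)$$
to within $\epsilon$ is $\epsilon$-efficient for all $1+\binom c2$ objectives. In this case extraction needs only one scalar minimization.

**Lemma 3 (Independence).** *If $\eta\le10^{-6}\epsilon^4/\alpha^2$, then every $(\eta,\epsilon)$-path for $\mathbf h_\Gamma$ has length less than $3300\,\alpha^2/\epsilon^3$.*

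*Proof.* See Appendix A.2. ∎

### 4.2 A bound for any number of groups

The last bound uses the fact that all risks are conditional means of one loss. Along a path, the array $m_t(s)=h_{i_t}(w_s)$ jumps down at its diagonal. A truncated Hilbert transform detects this jump at every scale, while its value on conditional means is bounded.

For $b>1$ and a bounded measurable $F:\mathbb R\to\mathbb R$, put
$$Q_b(y)=\frac y{y^2+1}-\frac y{y^2+b^2},\qquad H_bF(x)=\int_0^\infty Q_b(y)\big(F(x-y)-F(x+y)\big)\,dy .$$
Let $m=(m_t(s))$ be an array indexed by $1\le t\le T$ and $0\le s<T$. Extend each row to $\mathbb R$ by $m_t(x)=m_t(\lfloor x\rfloor\bmod T)$, and define the linear functional
$$\Lambda_b(m)=\frac1T\sum_{t=1}^T\int_{t-1}^tH_bm_t(x)\,dx .$$
Call $m$ *$\gamma$-representable* if there are $[0,1]$-valued random variables $f_0,\dots,f_{T-1}$ with the following property. Each row of $m$ either is identically zero or has the form $m_t(s)=\mathbb E[f_s\mid A_t]$ for an event $A_t$ of probability at least $\gamma$.

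**Lemma 4.** *If $m$ is $\gamma$-representable and $\gamma\le1/2$, then $|\Lambda_b(m)|\le\kappa(\gamma)$ for every $b>1$.*

**Lemma 5.** *Let $m_t(s)=h_{i_t}(w_s)$ come from an $(\eta,\epsilon)$-path of length $T$ for objectives with values in $[0,1]$. Suppose that $\Lambda_b(m)\le K$ for all $b>1$, where $K\ge0$. If $\eta\le\epsilon e^{-K/\epsilon}/40$, then $T\le70\,e^{K/\epsilon}/\epsilon$.*

*Proof.* The two lemmas are proved in Appendices A.3 and A.4. ∎

**Proposition 1 (Upper bounds).** *Put*
$$M=\min\{c,e^{\kappa/\epsilon}\}\ \text{ for }\mathbf h_{\rm risk},\qquad M=\min\Big\{J,\ \frac{\alpha^2}{\epsilon^3},\ \frac{e^{4\kappa(\gamma^2)/\epsilon^2}}\epsilon\Big\}\ \text{ for }\mathbf h_\Gamma .$$
*There is an absolute constant $C$ such that, for $\beta\in(0,1)$ and*
$$n\ge C\,\frac{d+\log(c/\beta)}{\gamma\epsilon^2\delta^2}\,M^2,$$
*Algorithm 1 with $\eta=10^{-6}\epsilon\delta/M$ solves tracing with probability at least $1-\beta$. With $\delta=1$ it solves extraction.*

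*Proof.* See Appendix A.5. ∎

**Remark 3.** Uniform convergence passes from a class to its convex hull. Proposition 1 therefore also holds, with the same $d$, for the class of all randomized mixtures of models in $\mathcal W$.

## 5 Lower Bounds

We build a cycle of $T$ classifiers. Each step around the cycle helps one group by almost $\epsilon$ and harms every other group by only $\epsilon/T$. A hidden signal of order $\epsilon/T$ then decides which classifiers are efficient. The difficulty is to make $T$ exponentially large while every group keeps probability $\gamma$.

Define the sawtooth
$$\psi(j)=\frac{(j\bmod T)+1/2}T-\frac12,\qquad j\in\mathbb Z .$$

**Lemma 6 (Sawtooth).** *Suppose that $\Delta>0$ and $\log T\le\kappa(1/\Delta-4)$. Then some probability space carries events $A_1,\dots,A_T$ of probability $\gamma$ and $\{0,1\}$-valued random variables $f_1,\dots,f_T$ of mean $1/2$ such that*
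$$\mathbb E[f_s\mid A_t]=\tfrac12+\Delta\,\psi(s-t)\qquad\text{for all }s,t .$$

*Proof.* See Appendix A.6. ∎

The same constant $\kappa$ appears here and in Lemma 4. This is why the exponent in Theorem 1 is exact.

We hide the signal in a noisy parity. For $u\in\{0,1\}^r$, let $\rho(u)\in\{0,1,2,3\}$ be the number encoded by the first two bits of $u$. Inner products of bit vectors are taken modulo 2.

**Lemma 7.** *Let $r\ge5$ and $0<\mu\le1/2$. Let $\mathbb P_u$, $u\in\{0,1\}^r$, be distributions that agree outside a set of probability $p$, called the core. On the core, an example is a pair $(x,y)$, where $x$ is uniform on $\{0,1\}^r$ and, given $x$, $y=\langle u,x\rangle$ with probability $1/2+\mu$. If $n\le(r-4)/(6p\mu^2)$, then every estimator of $\rho(u)$ is correct with probability at most $1/2$ for some $u$.*

*Proof.* See Appendix A.7. ∎

**Proposition 2 (Extraction).** *Let $\mathbf h$ be $\mathbf h_\Gamma$ or $\mathbf h_{\rm risk}$, and in the second case set $\alpha=c$. Let $4\epsilon\le\theta\le1/4$, and suppose that*
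$$M=\min\{\alpha,\ 2^{d/2},\ e^{(1-2\theta)\kappa/\epsilon}\}\ge8 .$$
*Then $n_{\rm ext}\gtrsim\theta\,n_0M^2$, already for binary classification with the zero-one loss. The same bound holds for any procedure that only has to output a vector within $\epsilon/5$ of the Pareto frontier in the maximum norm.*

**Proposition 3 (Tracing).** *Let $\Gamma$ be complete, $\epsilon\le1/36$, $\delta\le1/8$ and $d\ge2\log_2(1/\epsilon)$. Then $n_{\rm tr}\gtrsim n_0/\delta^2$.*

*Proof.* The two propositions are proved in Appendices A.8 and A.9. ∎

**Remark 4.** By the last assertion of Proposition 2, the difficulty does not come from having to output a member of $\mathcal W$. It is already present in estimating the location of any one point of the frontier.

*Proof of Theorems 1–3.* The upper bounds are Proposition 1 with $\beta=1/3$, since $\log(3c)\lesssim d$.

For the lower bounds on $n_{\rm ext}$, note that $2^{d/2}\ge c\ge\alpha$. Apply Proposition 2 once with $\theta=1/4$ and once with $\theta=4\epsilon$. The exponential term in $M$ equals $e^{\kappa/(2\epsilon)}$ in the first case and $e^{\kappa/\epsilon-8\kappa}$ in the second. Both exceed 8, because $\kappa\ge1$ and $\epsilon\le1/16$. In the second case $M\ge e^{-8\kappa}\min\{\alpha,e^{\kappa/\epsilon}\}$. This gives the stated bounds.

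The lower bound on $n_{\rm tr}$ is Proposition 3. ∎

## 6 Additional Related Work

**Multi-objective generalization.** Cortes et al. [3], Súkeník and Lampert [18] and Wegel et al. [20] bound the excess value of scalarized objectives. Applied to the sum of all objectives, bounds of this type give efficiency with an overhead quadratic in the number of objectives. That accounts for the term $c$ in Proposition 1, and it would give an overhead of order $c^4$ for pairwise gaps. To our knowledge, the other upper bounds and the lower bounds above are new.

**Group fairness.** Diana et al. [5] observe that lexicographic fairness is unstable under sampling, and design a relaxation that generalizes. Multi-group learners [15, 19] use polynomially many examples to compete with the best model on every group, when membership can be read from the features. They do so by leaving the class, and they do not locate its frontier. Their results are therefore consistent with Theorem 1.

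**Triangular truncation.** That chains of conditional means like those of Section 4.2 have bounded length is a known stability property of probability spaces; see Hrushovski [9]. The use of Hilbert's kernel to obtain logarithmic bounds for triangular arrays goes back to Kwapień and Pełczyński [12]. Srinivasan and Yehudayoff [16] combine it with a Fourier construction of Bennett [2] to determine the complex discrepancy of the greater-than matrix. Lemmas 4–6 follow that pattern, for bounded functions tested against events of a prescribed probability. The extremal distribution in Lemma 4 is that of the conjugate function of an indicator, computed by Stein and Weiss [17]. Its proof uses the Brownian method of Davis [4] and an averaging step in the spirit of Gundy and Varopoulos [8].

## 7 Conclusions & Future Work

Estimating every objective accurately does not suffice for Pareto efficiency. With many overlapping groups, the worst-case overhead can be exponential in $1/\epsilon$, and for group risks we found the exact exponent. For fairness gaps the overhead depends on which groups are compared. The pairwise formulation of [10] has the most objectives and only a constant overhead.

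Several questions remain. For general comparison graphs, the overhead lies between $\alpha^2$ and $\alpha^4/\epsilon^6$ before saturation. For fixed $\gamma$, its saturation level lies between $e^{\Omega(1/\epsilon)}$ and $e^{O(1/\epsilon^2)}$. We also do not know whether the exponential lower bound persists for linear classifiers, or for classes closed under mixtures.

## References

[1] A. Agarwal, A. Beygelzimer, M. Dudík, J. Langford, H. Wallach. A reductions approach to fair classification. *ICML*, 2018.

[2] G. Bennett. Schur multipliers. *Duke Math. J.* 44, 1977.

[3] C. Cortes, M. Mohri, J. Gonzalvo, D. Storcheus. Agnostic learning with multiple objectives. *NeurIPS*, 2020.

[4] B. Davis. On the weak type (1,1) inequality for conjugate functions. *Proc. Amer. Math. Soc.* 44, 1974.

[5] E. Diana, W. Gill, I. Globus-Harris, M. Kearns, A. Roth, S. Sharifi-Malvajerdi. Lexicographically fair learning: algorithms and generalization. *FORC*, 2021.

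[6] M. Donini, L. Oneto, S. Ben-David, J. Shawe-Taylor, M. Pontil. Empirical risk minimization under fairness constraints. *NeurIPS*, 2018.

[7] A. Geoffrion. Proper efficiency and the theory of vector maximization. *J. Math. Anal. Appl.* 22, 1968.

[8] R. Gundy, N. Varopoulos. Les transformations de Riesz et les intégrales stochastiques. *C. R. Acad. Sci. Paris* 289, 1979.

[9] E. Hrushovski. Stable group theory and approximate subgroups. *J. Amer. Math. Soc.* 25, 2012.

[10] M. M. Kamani, R. Forsati, J. Z. Wang, M. Mahdavi. Pareto efficient fairness in supervised learning: from extraction to tracing. arXiv:2104.01634, 2021.

[11] M. Kearns, S. Neel, A. Roth, Z. S. Wu. Preventing fairness gerrymandering: auditing and learning for subgroup fairness. *ICML*, 2018.

[12] S. Kwapień, A. Pełczyński. The main triangle projection in matrix spaces and its applications. *Studia Math.* 34, 1970.

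[13] Y. Li, P. Long, A. Srinivasan. Improved bounds on the sample complexity of learning. *J. Comput. Syst. Sci.* 62, 2001.

[14] N. Martinez, M. Bertran, G. Sapiro. Minimax Pareto fairness: a multi objective perspective. *ICML*, 2020.

[15] G. Rothblum, G. Yona. Multi-group agnostic PAC learnability. *ICML*, 2021.

[16] S. Srinivasan, A. Yehudayoff. The discrepancy of greater-than. arXiv:2309.08703, 2023.

[17] E. M. Stein, G. Weiss. An extension of a theorem of Marcinkiewicz and some of its applications. *J. Math. Mech.* 8, 1959.

[18] P. Súkeník, C. H. Lampert. Generalization in multi-objective machine learning. arXiv:2208.13499, 2022.

[19] C. Tosh, D. Hsu. Simple and near-optimal algorithms for hidden stratification and multi-group learning. *ICML*, 2022.

[20] T. Wegel, G. So, J. Park, F. Yang. On the sample complexity of semi-supervised multi-objective learning. arXiv:2508.17152, 2025.

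[21] D. J. White. Epsilon efficiency. *J. Optim. Theory Appl.* 49, 1986.

## Appendix A: Missing Proofs

### A.1 Proof of Lemma 2

Choose $p,q$ with $|u'_p-u'_q|=R(u')$. Label both pairs so that $u_p\le u_q$ and $u_a\le u_b$. Then
$$R(u')\le u_q-u_p+\eta,$$
which proves the first claim. The triangle inequality along $p,a,b,q$ gives
$$R(u')\le|u_p-u_a|+(u_b-u_a)+|u_b-u_q|+3\eta-\epsilon .$$
Adding the two inequalities,
$$2R(u')\le2\max\{u_b,u_q\}-2\min\{u_a,u_p\}+4\eta-\epsilon\le2R(u)+4\eta-\epsilon.\qquad∎$$

### A.2 Proof of Lemma 3

Suppose that there is a path of length $T=\lfloor3300\alpha^2/\epsilon^3\rfloor$. Put $\xi=\epsilon/32$, so that $T\eta\le\xi$.

Split $[0,1]$ into at most $33/\epsilon$ intervals of length at most $\xi$. Sort the vertices $i$ into bins according to the interval that contains $\mathcal L_i(w_0)$. In each bin choose a maximal independent set, and call its members representatives. There are $V\le33\alpha/\epsilon$ representatives in total.

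Each vertex $i$ is equal or adjacent to a representative $\pi(i)$ in its own bin. In the adjacent case their gap is an objective, so it rises by at most $\eta$ per step. Hence, in both cases,
$$|\mathcal L_i(w_s)-\mathcal L_{\pi(i)}(w_s)|\le\xi+T\eta\le2\xi,\qquad0\le s\le T .$$

Call $\{\pi(i),\pi(k)\}$ the type of the edge $ik$, and select one edge of each type that occurs. At every $w_s$, the gaps of two edges of the same type differ by at most $8\xi$. So when an edge drops, the gap of the selected edge of its type has increment at most $\eta-\epsilon+16\xi=\eta-\epsilon/2$.

The path is therefore an $(\eta,\epsilon/2)$-path for the subvector formed by $\mathcal L_0$ and at most $V^2$ selected gaps. Each of these objectives lies in $[0,1]$, so it drops at most $2(1+T\eta)/\epsilon\le3/\epsilon$ times. Thus
$$T\le3(V^2+1)/\epsilon\le3270\,\alpha^2/\epsilon^3,$$
a contradiction. ∎

### A.3 Proof of Lemma 4

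Put
$$\lambda=\log\cot\frac{\pi\gamma}2\ge0,\qquad\omega=\int_0^1\Big(\log\cot\frac{\pi u}2-\lambda\Big)_+du ,$$
so that $\lambda+\omega/\gamma=\kappa(\gamma)$. We first prove that every $T$-periodic measurable $F:\mathbb R\to[0,1]$ satisfies
$$\frac1T\int_0^T(H_bF(x)-\lambda)_+\,dx\le\omega .\tag{2}$$

**Step 1: a harmonic majorant.** Start a planar Brownian motion at a point $\zeta=u+iv$ of the strip $0<u<1$, and let $B$ be its exit point. Define
$$W(\zeta)=\mathbb E\,(\pi\operatorname{Im}B-\lambda)_+ .$$
The function $W$ is harmonic and grows at most linearly in $|v|$. The law of $\operatorname{Im}B-v$ is symmetric and does not depend on $v$. So $W$ is convex in $v$, and Jensen's inequality gives
$$W(u+iv)\ge(\pi v-\lambda)_+ .\tag{3}$$
A harmonic function that is convex in $v$ is concave in $u$. Also, $W$ is invariant under $u\mapsto1-u$. Hence $W(u)\le W(1/2)$ for real $u\in(0,1)$.

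The map $z\mapsto\frac12+\frac i\pi\log\frac{1+z}{1-z}$ sends the unit disc conformally onto the strip, and sends $0$ to $1/2$. At $z=e^{i\vartheta}$ its imaginary part is $\pi^{-1}\log|\cot(\vartheta/2)|$. By conformal invariance of harmonic measure, $W(1/2)=\omega$. Therefore
$$W(u)\le\omega\qquad\text{for real }u\in(0,1).\tag{4}$$

**Step 2: proof of (2).** If $F$ is almost everywhere constant, then $H_bF=0$ and (2) is trivial. Otherwise let $\hat F_j$ be the Fourier coefficients of $F$, and put
$$G(\zeta)=\hat F_0+2\sum_{j\ge1}\hat F_je^{2\pi ij\zeta/T},\qquad V_y(x)=\pi\operatorname{Im}G(x+iy),\qquad y>0 .$$
The real part of $G$ is the Poisson extension of $F$. So $G$ maps the upper half-plane into the open strip, and it is bounded on $\operatorname{Im}\zeta\ge1$.

Let $P_r$ denote the Poisson kernel at height $r$. The kernel $Q_b$ is odd and integrable, with Fourier transform $-i\pi\operatorname{sgn}(\xi)(e^{-|\xi|}-e^{-b|\xi|})$. Comparing Fourier coefficients gives
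$$H_bF=V_1-V_b,\qquad P_r*V_y=V_{y+r}.$$

Take $r=(b-1)/2$. Fix $x_0\in\mathbb R$ and put $\zeta_0=x_0+i(1+r)$. The function
$$\zeta\mapsto W\big(G(\zeta)-i\operatorname{Im}G(\zeta_0)\big)$$
is harmonic in the upper half-plane and bounded on $\operatorname{Im}\zeta\ge1$. By (4), its value at $\zeta_0$ is at most $\omega$. The Poisson formula on $\operatorname{Im}\zeta>1$, together with (3), gives
$$\int_{\mathbb R}P_r(x-x_0)\big(V_1(x)-V_{1+r}(x_0)-\lambda\big)_+dx\le\omega .$$
Average this over $x_0$ in a period. By periodicity, we may instead average over $x$ in a period and integrate over $x_0\in\mathbb R$. By Jensen's inequality, the integral over $x_0$ is at least $(V_1(x)-V_{1+2r}(x)-\lambda)_+$. Since $1+2r=b$, this proves (2).

**Step 3: conditioning.** Consider the random function $F(x)=f_{\lfloor x\rfloor\bmod T}$. For a row of the form $\mathbb E[f_s\mid A_t]$,
$$H_bm_t(x)=\mathbb E[H_bF(x)\mid A_t]\le\lambda+\gamma^{-1}\,\mathbb E(H_bF(x)-\lambda)_+ .$$
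The final bound also holds for a zero row, since $\lambda\ge0$. Integrate over $x\in[t-1,t)$, average over $t$, and apply (2). This gives $\Lambda_b(m)\le\lambda+\omega/\gamma=\kappa(\gamma)$. Since $H_b(1-F)=-H_bF$, the same argument bounds $-\Lambda_b(m)$. ∎

### A.4 Proof of Lemma 5

Fix $x\in[t-1,t)$ and put $D(x)=\min\{x,T-x\}$. For $0<y<D(x)$, the indices $s=\lfloor x-y\rfloor$ and $s'=\lfloor x+y\rfloor$ lie in $\{0,\dots,T-1\}$. They satisfy $s<t$ and $0\le s'-s\le2y+1$. If $y\ge1$, then also $s'\ge t$, so objective $i_t$ drops between $w_s$ and $w_{s'}$. Consequently,
$$m_t(x-y)-m_t(x+y)\ge\epsilon\,\mathbb 1\{y\ge1\}-(2y+1)\eta-2\cdot\mathbb 1\{y\ge D(x)\}.$$
This inequality also holds for $y\ge D(x)$, because its left side is always at least $-1$.

For each $y$, the fraction of $x\in[0,T)$ with $D(x)\le y$ is at most $2y/T$. The kernel $Q_b$ is positive on $(0,\infty)$, and
$$\int_0^\infty Q_b=\log b,\qquad\int_1^\infty Q_b=\frac12\log\frac{1+b^2}2\ge\log b-\frac12,\qquad\int_0^\infty yQ_b(y)\,dy=\frac\pi2(b-1).$$
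Therefore
$$K\ge\Lambda_b(m)\ge\epsilon\Big(\log b-\frac12\Big)-4\eta b-\frac{7b}T .$$
Take $b=e^{K/\epsilon+3/2}\le5e^{K/\epsilon}$. Then $\epsilon\le4\eta b+7b/T$, and $4\eta b\le\epsilon/2$. Hence $T\le14b/\epsilon\le70e^{K/\epsilon}/\epsilon$. ∎

### A.5 Proof of Proposition 1

Call a number $M$ *admissible* if every $(\eta,\epsilon)$-path with $\eta\le10^{-6}\epsilon/M$ has length at most $10^6M/\epsilon$. We show that each of the five terms in the statement is admissible.

*The term $c$.* The sum $\sum_{k=0}^c\mathcal L_k$ lies in $[0,c+1]$. Its increment at each step is at most $(c+1)\eta-\epsilon\le-\epsilon/2$.

*The term $e^{\kappa/\epsilon}$.* For $\mathbf h_{\rm risk}$, the array of a path is $\gamma$-representable, with $f_s=\ell(w_s;z)$ and $A_t=S_{i_t}$. Apply Lemmas 4 and 5.

*The term $J$.* Let $R_1,\dots,R_J$ be the ranges of the risks over cliques that cover the edges. Put $\Phi=\mathcal L_0+2\sum_jR_j\in[0,3J]$. By Lemma 2, the increment of $\Phi$ at each step is at most $(2J+3)\eta-\epsilon\le-\epsilon/2$.

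*The term $\alpha^2/\epsilon^3$.* This is Lemma 3.

*The term $\epsilon^{-1}e^{4\kappa(\gamma^2)/\epsilon^2}$.* Let $u,u'\in[0,1]$ and $\eta\le\epsilon$. If $u'\le u+\eta$, then $u'^2\le u^2+2\eta$. If $u'\le u+\eta-\epsilon$, then
$$u'^2\le u^2-(\epsilon-\eta)^2\le u^2+2\eta-\epsilon^2 .$$
So the path is a $(2\eta,\epsilon^2)$-path for the squared objectives. Let $m$ be the array of these squared objectives.

Take independent examples $z,z'$ and put $f_s=\ell(w_s;z)\ell(w_s;z')$. Then $\mathcal L_i(w_s)\mathcal L_k(w_s)=\mathbb E[f_s\mid S_i\times S_k]$. Expanding each squared gap gives
$$m=m^{(1)}+m^{(2)}-2m^{(3)},$$
where the three arrays are $\gamma^2$-representable. For a row with objective $\mathcal L_0^2$, we use zero rows in $m^{(2)}$ and $m^{(3)}$. Lemma 4 gives $\Lambda_b(m)\le4\kappa(\gamma^2)$. Now apply Lemma 5 with parameters $(2\eta,\epsilon^2)$.

It remains to control the sampling error. For a $[0,1]$-valued class of pseudo-dimension $d$, $O((d+\log(1/\beta'))/\xi^2)$ examples estimate all means to within $\xi$ with probability $1-\beta'$ [13]. By the Chernoff bound, with probability at least $1-\beta/2$ every group receives at least $\gamma n/2$ examples. Given their number, the examples in $S_k$ are i.i.d. from $\mathbb P(\cdot\mid S_k)$.

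Apply the cited bound to each of $S_0,\dots,S_c$, with $\xi=\eta/8$ and $\beta'=\beta/(2c+2)$. For large enough $C$, with probability at least $1-\beta$ we have $\|\hat{\mathbf h}(w)-\mathbf h(w)\|_\infty\le\eta/4$ for all $w$. Lemma 1 now applies with $T=10^6M/\epsilon$, and $T\eta=\delta$. ∎

### A.6 Proof of Lemma 6

Let $\varphi$ be uniform on $\mathbb R/\mathbb Z$. Let $\nu$ be an independent real random variable, whose law is chosen below. Working modulo 1, put
$$A_t=\Big\{\varphi+(2t-1)\nu\in\big[-\tfrac\gamma2,\tfrac\gamma2\big]\Big\},\qquad f_s=\mathbb 1\Big\{\varphi+2s\nu\in\big[-\tfrac12,0\big)\Big\}.$$
Given $\nu$, the event $A_t$ has probability $\gamma$ and $f_s$ has mean $1/2$. In particular, conditioning on $A_t$ does not change the law of $\nu$. Hence
$$\mathbb E[f_s\mid A_t]=\tfrac12-\mathbb E\,\tau(j\nu),\qquad j=2(s-t)+1,$$
where $\tau$ is the odd, 1-periodic function with
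$$\tau(v)=\min\Big\{\frac v\gamma,\ \frac12,\ \frac{1/2-v}\gamma\Big\},\qquad0\le v\le\tfrac12 .$$
Note that $0<|j|<2T$ and $\psi(s-t)=\frac j{2T}-\frac12\operatorname{sgn}j$.

We claim that, for every nonzero integer $j$,
$$\int_0^{1/2}\tau(jv)\,\pi\cot(\pi v)\,dv=\frac\kappa2\operatorname{sgn}j .\tag{5}$$
It suffices to treat $j\ge1$. The integrand is even and 1-periodic, so the integral is half the integral over $[0,1]$. Substitute $v'=jv$ and use the identity
$$\frac1j\sum_{l=0}^{j-1}\cot\frac{\pi(v'+l)}j=\cot\pi v' .$$
This shows that the integral does not depend on $j$. For $j=1$, integration by parts gives
$$-\int_0^{1/2}\tau'(v)\log\sin(\pi v)\,dv=\frac1\gamma\int_0^{\gamma/2}\log\cot(\pi v)\,dv=\frac\kappa2,$$
which proves (5).

Now put
$$a=\frac\gamma{4T},\qquad\iota=\frac1a\int_0^a\pi v\cot(\pi v)\,dv\in(0,1].$$
Let $\sigma$ be the measure with density $\pi\cot(\pi v)$ on $[a,1/2]$ and an atom of mass $2\kappa-\iota>0$ at $-a$. For $|v|\le a$ and $|j|<2T$ we have $\tau(jv)=jv/\gamma$. So (5) gives
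$$\int\tau(jv)\,d\sigma(v)=\frac\kappa2\operatorname{sgn}j-\frac{j\iota}{4T}-\frac{j(2\kappa-\iota)}{4T}=-\kappa\,\psi(s-t).$$
By $\sin\pi a\ge2a$ and (1), the total mass of $\sigma$ is at most
$$\log\frac{2T}\gamma+2\kappa\le\log T+4\kappa\le\frac\kappa\Delta .$$
Add an atom at $0$ to make the mass exactly $\kappa/\Delta$. This does not change the integral, since $\tau(0)=0$. Let $\nu$ have the normalized law. Then $\mathbb E\,\tau(j\nu)=-\Delta\psi(s-t)$, as required. ∎

### A.7 Proof of Lemma 7

We use the standard second-moment bound for mixtures. Let $\mathbb P_*$ be the distribution in which $y$ is an independent fair bit on the core. The likelihood ratio of $\mathbb P_u$ with respect to $\mathbb P_*$ is
$$L_u=1+2\mu\,\mathbb 1_{\rm core}\,(-1)^{y+\langle u,x\rangle},$$
so $\mathbb E_*[L_uL_{u'}]=1+4p\mu^2\,\mathbb 1\{u=u'\}$.

For $0\le j\le3$, let $\mathbb Q_j$ be the average of $\mathbb P_u^{\otimes n}$ over the $2^{r-2}$ vectors with $\rho(u)=j$. Then
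$$\chi^2(\mathbb Q_j\,\|\,\mathbb P_*^{\otimes n})=\frac{(1+4p\mu^2)^n-1}{2^{r-2}}\le\frac{e^{2(r-4)/3}}{2^{r-2}}\le\frac14 .$$
So each $\mathbb Q_j$ is within total variation distance $1/4$ of $\mathbb P_*^{\otimes n}$. Under $\mathbb P_*^{\otimes n}$, the probabilities of the four answers sum to at most one. Hence the success probability, averaged over $u$, is at most $1/4+1/4$. ∎

### A.8 Proof of Proposition 2

Put
$$T=4\lfloor M/4\rfloor,\qquad r=\lfloor d/2\rfloor+2,\qquad\Delta=\frac\epsilon{1-\theta},\qquad\mu=\frac{8\epsilon}{\theta T}.$$
Then $T\ge\max\{8,M/2\}$ and $\mu\le1/4$. Since $d\ge6$, we have $r\ge5$ and $r-4\gtrsim d$. Since $\theta\ge4\epsilon$,
$$\kappa(1/\Delta-4)\ge(1-2\theta)\kappa/\epsilon\ge\log T,$$
so Lemma 6 applies.

**The instance.** The models are the pairs $(s,v)$ with $1\le s\le T$, $v\in\{0,1\}^r$ and $\rho(v)\equiv s\pmod4$. There are $T2^{r-2}\le2^d$ of them, so the pseudo-dimension is at most $d$. Under $\mathbb P_u$ the population has three parts, distinguished by a feature.

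1. With probability $1-\theta$, the features are drawn from the space of Lemma 6 and the label is 0. Model $(s,v)$ predicts $f_s$.
2. With probability $\theta\gamma$, the example is drawn from the core of Lemma 7. Model $(s,v)$ predicts $\langle v,x\rangle$, so its error rate there is $\frac12-\mu\,\mathbb 1\{v=u\}$.
3. With probability $\theta(1-\gamma)$, the label is 0 and every model predicts 0.

For $t\le T$, let $S_t$ be the union of $A_t$ and the core. It has probability $\gamma$. Let all other groups equal $\mathcal Z$. For $\mathbf h_\Gamma$, number the vertices so that $\{1,\dots,T\}$ is an independent set.

Writing $I=\mathbb 1\{v=u\}$, we have, for $1\le t\le T$,
$$\mathcal L_0=\frac{1-\theta+\theta\gamma}2-\theta\gamma\mu I,\qquad\mathcal L_t=\frac12+\epsilon\psi(s-t)-\theta\mu I,$$
$$\mathcal L_t-\mathcal L_0=\theta(1-\gamma)\Big(\frac12-\mu I\Big)+\epsilon\psi(s-t)\ge\frac\theta8-\frac\epsilon2\ge0 .$$
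Each vertex $t\le T$ has a neighbor, and all its neighbors are copies of $\mathcal Z$. So in $\mathbf h_\Gamma$ each difference $\mathcal L_t-\mathcal L_0$ occurs as a gap, and all other gaps vanish.

Thus, apart from repeated and zero coordinates, either objective vector consists of $\mathcal L_0$ and
$$h_t(s,v)=\text{const}+\epsilon\psi(s-t)-gI,\qquad1\le t\le T .$$
Here $g=\theta\mu$ for risks and $g=\theta(1-\gamma)\mu$ for gaps. In both cases $g\ge4\epsilon/T$.

**Efficient models reveal $\rho(u)$.** Consider a model $(s,v)$ with $s\not\equiv\rho(u)\pmod4$. Then $v\ne u$. Since 4 divides $T$, there are $j\in\{1,2,3\}$ and $s'\equiv s+j\pmod T$ such that $(s',u)$ is a model. Passing from $(s,v)$ to $(s',u)$ has three effects:

- $\mathcal L_0$ decreases.
- Every $h_t$ has increment at most $3\epsilon/T-g<0$.
- The increment of $h_{s'}$ is $-\epsilon(T-j)/T-g<-\epsilon$.

So $(s,v)$ is not $\epsilon$-efficient. A learner that solves extraction therefore recovers $\rho(u)$ with probability at least $2/3$. Lemma 7 with $p=\theta\gamma$ gives
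$$n>\frac{r-4}{6\theta\gamma\mu^2}=\frac{(r-4)\,\theta T^2}{384\,\gamma\epsilon^2}\gtrsim\theta\,n_0M^2 .$$

**Points near the frontier reveal $\rho(u)$.** Let $\mathbf b_s$ be the objective vector given by the formulas above with $I=1$. It does not depend on $u$. If $s\equiv\rho(u)\pmod4$ and $v\ne u$, then $(s,u)$ dominates $(s,v)$. Together with the previous step, this shows that the frontier is contained in $\{\mathbf b_s:s\equiv\rho(u)\pmod4\}$.

For $s\ne s'$, order the pair so that $j=(s'-s)\bmod T$ is at most $T/2$. The vectors $\mathbf b_s$ and $\mathbf b_{s'}$ differ in the objective $h_{s'}$ by $\epsilon(T-j)/T\ge\epsilon/2$. So, given a vector within $\epsilon/5$ of the frontier, the nearest $\mathbf b_s$ determines $\rho(u)$. The same lower bound follows. ∎

### A.9 Proof of Proposition 3

Put
$$N=\lfloor1/(3\epsilon)\rfloor\ge12,\qquad r=\lfloor d/2\rfloor+2,\qquad\mu=24\delta/N\le1/4 .$$
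The models are the pairs $(s,v)$ with $0\le s\le N$, $v\in\{0,1\}^r$ and $\rho(v)\equiv s\pmod4$. There are $(N+1)2^{r-2}\le2^d$ of them.

Let $S_1$ have probability $\gamma$, and let $S_2=\dots=S_c$ be its complement. The error rates of $(s,v)$ are as follows. The first two are realized by thresholding a uniform feature.

- On half of each group, the error rate is $1-s/N$.
- On a further quarter of $S_1$, it is $8\delta s/N$.
- The last quarter of $S_1$ is the core of Lemma 7, where the model predicts $\langle v,x\rangle$.
- On the other half of $S_2$, it is zero.

The only nonzero gap, and the overall loss, are
$$\mathcal L_1-\mathcal L_2=\frac18+\frac{2\delta}N\big(s-3\cdot\mathbb 1\{v=u\}\big)>0,\qquad\mathcal L_0=\frac12\Big(1-\frac sN\Big)+\gamma(\mathcal L_1-\mathcal L_2).$$

Consider the output $(s,v)$ of a successful tracing learner for the starting model $w_0=(0,v_0)$, where $v_0$ is any fixed vector with $\rho(v_0)=0$. Its gap is at most $1/8+\delta$, so $s\le N/2+3\le N-3$.

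Suppose that $s\not\equiv\rho(u)\pmod4$. Then $v\ne u$, and $(s+j,u)$ is a model for some $j\in\{1,2,3\}$. Its gap is no larger than that of $(s,v)$, and its overall loss is smaller by at least $1/(2N)>\epsilon$. This contradicts $\epsilon$-efficiency.

So tracing recovers $\rho(u)$. Lemma 7 with $p=\gamma/4$ gives
$$n>\frac{(r-4)N^2}{864\,\gamma\delta^2}\gtrsim\frac{n_0}{\delta^2}.\qquad∎$$
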